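# The Losses of Non-Normal Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-normal diffusion model, the law $q$ of the increments determines the training loss: each step of the likelihood bound is the function $L_q(r)=\mathrm{KL}(q\,\|\,q(\cdot+r))$ evaluated at the prediction error. We ask which functions can occur, and give a complete answer in every dimension. A lower semicontinuous loss that vanishes at the origin equals some $L_q$ if and only if it obeys a Cramér–Rao type lower bound and a Fano type bound on its sublevel sets. Convexity, symmetry and continuity play no role. Moreover, every law with $L_q\le L$ is a limit of smooth positive laws with $L_q=L$. The approximation controls moments of order $m$ when the loss grows faster than $|r|^m$, and this condition is sharp. On a bounded range of errors, every lower semicontinuous loss that vanishes at zero and dominates $c|r|^2$ with $c>1/2$ comes from unit-variance increments arbitrarily close to the Gaussian. We also construct light-tailed increments whose loss is exactly $L^1$.

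## 1 Introduction

Diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020; Kingma et al., 2021) are trained on a variational bound that, for Gaussian increments, is a weighted squared error. Other losses are also used, such as $L^1$ (Chen et al., 2021) and, in consistency models, pseudo-Huber (Song & Dhariwal, 2024). These are usually chosen on empirical grounds. Li (2024) proposed a probabilistic route to new losses. The small-step limit of a random walk depends only on the mean and variance of its increments, so their law is a free parameter, and changing it changes the bound. Laplace and uniform increments lead in this way to losses that pass from quadratic to linear growth.

In this work we start from the loss and look for the increments. *Which losses are exactly the likelihood bound of some non-normal diffusion model?* We characterize these losses, find the sharp growth condition under which the increments can always be given a finite moment of a prescribed order, and show that increments arbitrarily close to the Gaussian already produce a very large class of objectives. Finally, we give explicit light-tailed increments for the $L^1$ and pinball losses, and non-normal increments for the squared loss.

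## 2 Background

A *noise* is a probability density $q$ on $\mathbb R^d$. It is *standardized* if it has mean zero and identity covariance. It is *admissible* if it also has a finite fourth moment, as in the invariance principle of Li (2024).

Let $x_0$ be a data point. We write the inference chain in reverse time, as in Song et al. (2021) and Yang et al. (2025). After $x_T$ is drawn,

$$x_k=a_kx_{k+1}+b_kx_0+s_kz_k,\qquad k=T-1,\dots,1,$$

with independent $z_k\sim q$. The generative model takes the same steps with a prediction $\hat x_\theta(x_{k+1},k)$ in place of $x_0$. The usual variational argument gives

$$-\log p_\theta(x_0)\le \mathcal L_0+\sum_{k=1}^{T-1}\mathcal L_k+\mathcal L_T,$$

where $\mathcal L_0$ and $\mathcal L_T$ are the reconstruction and prior terms, and $\mathcal L_k$ is the expected divergence between the two laws of step $k$. These two laws are translates of each other. Hence, with $v_k=b_k/s_k$,

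$$\mathcal L_k=\mathbb E\,L_q\big(v_k(x_0-\hat x_\theta)\big),\qquad L_q(r):=\int q(x)\log\frac{q(x)}{q(x+r)}\,dx. \tag{1}$$

We call $L_q$ the *profile* of $q$. For the standard coefficients, $v_k^2$ is the change in signal-to-noise ratio over the step (Kingma et al., 2021). Our results concern the integrand in Eq. (1), so they apply whether the expectation uses the exact marginals or, as in Li (2024), their Gaussian limits.

The standard Gaussian has profile $|r|^2/2$, and the scalar Laplace law of scale one has profile $e^{-|r|}-1+|r|$. One may also give the two chains different noises, but the divergence is then positive even at a perfect prediction. For losses that vanish at zero error, Eq. (1) is the general case.

| Loss | Errors | Noise with exactly this profile | Result |
|---|---|---|---|
| any feasible loss | all | smooth, positive | Theorem 3.1 |
| feasible, growth above order $m$ | all | also a finite $m$-th moment | Theorem 3.2 |
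| at least $1+\varepsilon$ times the Gaussian loss | bounded | admissible, nearly Gaussian | Corollary 4.1 |
| a multiple of $L^1$ or pinball | all | admissible, exponential tails | Proposition 4.2 |
| $J$ times the Gaussian loss, $J>1$ | all | admissible, Gaussian tails | Proposition 4.3 |

*Table 1. The losses realized in this paper. All are lower semicontinuous and vanish at zero.*

## 3 Realizing Losses by Non-Normal Increments

Earlier work on profiles mostly goes from the noise to the divergence (Nielsen, 2019; Chyzak & Nielsen, 2019; Li, 2024). The closest design problem is that of Alghamdi et al. (2022), who minimize $\sup_{|r|\le s}L_q(r)$ under a moment constraint for differential privacy. It involves only upper bounds on $L_q$ and is convex, whereas the equation $L_q=L$ is not. In information geometry, Lê (2005) realizes a prescribed Fisher metric and Amari–Chentsov tensor by a statistical model. This fixes the divergence to third order at the diagonal, and the model need not be a location family. For diffusion models, Kingma & Gao (2023) interpret monotone reweightings of the squared loss as likelihood bounds, leaving the shape of the loss unchanged. We know of no earlier description of the range of $q\mapsto L_q$.

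### 3.1 Feasible Losses

Put $\omega(r)=\min(|r|^2,1)$ and $Q=[-\frac12,\frac12)^d$. For a function $L$, let $N_L(u)$ be the number of cubes $\zeta+Q$, $\zeta\in\mathbb Z^d$, that meet $\{L\le u\}$.

**Definition 1 (Feasible Losses).** A function $L:\mathbb R^d\to[0,\infty]$ is **feasible** if

- **(F1)** $L$ is lower semicontinuous and $L(0)=0$;
- **(F2)** $L\ge c\,\omega$ for some $c>0$;
- **(F3)** $\limsup_{u\to\infty}u^{-1}\log N_L(u)\le1$.

Condition (F2) expresses that a location family has positive information. Condition (F3) is a form of Fano's inequality: at most $e^{u+o(u)}$ well-separated translates lie within divergence $u$ of the original law. It holds whenever $\liminf_{|r|\to\infty}L(r)/\log|r|\ge d$, and for radial nondecreasing losses the two conditions are equivalent. There is no other obstruction.

**Theorem 3.1 (Characterization of Profiles).** *A function $L:\mathbb R^d\to[0,\infty]$ is the profile of a noise if and only if it is feasible. The noise can always be taken smooth and strictly positive.*

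Thus every norm, every Huber or pseudo-Huber loss, and the discontinuous loss $\|r\|_0+\|r\|_1$ are profiles. For $p>0$, the loss $|r|^p$ is a profile exactly when $p\le2$. The loss $a\log(1+|r|^2)$ is a profile exactly when $a\ge d/2$. Bounded losses never are. By contrast, the Hellinger distance between a noise and its translate is always uniformly continuous and subadditive in the shift.

### 3.2 A Flexibility Principle

A diffusion limit requires control of the moments of the noise. For $m\ge0$ write $\|f\|_{(m)}=\int(1+|x|^m)|f(x)|\,dx$, with $|x|^0=1$. Call a noise **short** for $L$ if $L_q\le L$. We borrow this word, and the form of the next statement, from the theorem of Nash (1954) and Kuiper (1955) on approximating short embeddings by isometric ones.

**Theorem 3.2 (Flexibility Principle).** *Let $m\ge0$, and let $L$ be feasible with*

$$L(r)/|r|^m\to\infty\quad\text{as }|r|\to\infty. \tag{2}$$

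*Let $\mathcal S$ be the set of short noises with finite $m$-th moment.*

*(a) $\mathcal S$ is nonempty, and it is the $\|\cdot\|_{(m)}$-closure of the set of smooth positive noises with finite $m$-th moment and $L_q=L$.*

*(b) Suppose that $m\ge2$ and that some member of $\mathcal S$ has covariance $\prec I$. Then $\mathcal S$ contains standardized noises, and each of them is a $\|\cdot\|_{(m)}$-limit of standardized smooth positive noises with $L_q=L$.*

For $m=0$, Eq. (2) follows from (F3). For $m=4$, part (b) shows that $\lambda L$ is the profile of an admissible noise for all large $\lambda$, since $\mathcal N(0,I/2)$ is then short. The set $\mathcal S$ is convex. Part (a) therefore shows that minimizing a moment of order at most $m$ subject to $L_q=L$ has the same infimum as the convex problem with constraint $L_q\le L$.

The proof rests on one operation. Far out in the tail of a short noise, we add a bump of mass $O(t)$, and next to it we multiply the density by $e^{-w/t}$ for a narrow mollifier $w$. A shift that carries part of the bump onto this hole costs an amount of order one. The profile therefore rises by a function that has the shape of the bump, while the noise barely moves. Large shifts also carry the bulk of the noise onto the hole, and Eq. (2) leaves room for that cost. This growth condition cannot be relaxed to growth of order $m$.

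**Theorem 3.3 (Sharpness).** *Let $m>0$. The real-analytic loss*

$$L(r)=\big((1+|r|^2)^{m/2}-1\big)\big(2+\sin(r_1^2)\big)$$

*is, for each $m'\in[0,m)$, the profile of a noise with finite $m'$-th moment. No positive multiple of $L$ is the profile of a noise with finite $m$-th moment.*

## 4 Non-Normal Diffusion Models with Prescribed Losses

We now describe three families of admissible noises. Derivations are in Appendix A.

### 4.1 Nearly Gaussian $q$

For bounded data and clipped predictions, the argument of $L_q$ in Eq. (1) stays in a bounded set. On such a set, admissibility restricts only the scale of the loss.

**Corollary 4.1.** *Let $B$ be a closed ball centered at the origin and let $\ell:B\to[0,\infty]$. Some positive multiple of $\ell$ agrees on $B$ with the profile of an admissible noise if and only if $\ell$ is lower semicontinuous, $\ell(0)=0$, and*

$$c_\ell:=\inf_{r\in B\setminus\{0\}}\ell(r)/|r|^2>0.$$

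*If these conditions hold with $c_\ell>1/2$, then for every $m\ge4$ and $\varepsilon>0$ there is a smooth positive admissible noise with $L_q=\ell$ on $B$ and $\|q-\mathcal N(0,I)\|_{(m)}<\varepsilon$. The constant $1/2$ cannot be lowered.*

For example, let data and predictions lie in $[-1,1]^d$, and suppose $0<v_k\le1$. Fix $A>1$ and use independent coordinates, each with profile $r^2$ on $[-2,0]$ and $Ar^2$ on $[0,2]$. This noise does not depend on $T$ and can be as close to Gaussian as we wish. The sum of the $\mathcal L_k$ is at most $4Ad\sum_kv_k^2$, so it stays bounded as the steps are refined over a fixed range of signal-to-noise ratios. Yet at every step the optimal prediction is the coordinatewise posterior expectile of level $A/(A+1)$. This differs from the posterior mean unless the posterior is degenerate. The invariance principle for walks with a given drift therefore has no counterpart for the training loss, even near the Gaussian.

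### 4.2 Staircase $q$

The losses of Li (2024) behave like $L^1$ only when the standardized error is large. The following noise gives $L^1$ at every error and every step size, although $L^1$ grows too slowly for Theorem 3.2(b).

**Proposition 4.2.** *Let $\ell(r)=\max(ar,-br)$ with $a,b>0$. There are $\lambda>0$ and a standardized piecewise constant noise on $\mathbb R$, with exponential tails, such that $L_q=\lambda\ell$ on all of $\mathbb R$. If $a=b$, the noise can be chosen within total variation distance $0.01$ of a uniform law.*

With independent coordinates and $a=b=1$, Eq. (1) becomes

$$\mathcal L_k=\lambda|v_k|\,\mathbb E\|x_0-\hat x_\theta\|_1.$$

The density resembles the staircase mechanism of Geng & Viswanath (2016). Its heights are a small correction of a geometric sequence, computed by a contraction.

### 4.3 Dithered Gaussian $q$

The squared loss itself does not force normality, even among analytic noises with light tails.

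**Proposition 4.3.** *For every $J>1$ there is a standardized, non-normal, real-analytic noise on $\mathbb R$ with Gaussian tails and $L_q(r)=Jr^2/2$.*

The noise is a discrete Gaussian on a uniformly shifted lattice, a law used in coding theory (Campello et al., 2019). For this model, the optimal prediction is the posterior mean at every step size.

## 5 Conclusion and Limitations

We determined all losses that arise as the divergence between an increment and its translate. Up to scale, we also determined all losses that admissible increments produce on a bounded range of errors.

The noises in Theorem 3.2 are not explicit, and they obtain their extra loss from rare events. Realizing a loss does not make the bound tighter, and we make no empirical claims. One case remains unclassified: admissible noises on an unbounded range of errors, for losses that fail Eq. (2) with $m=4$. Theorem 3.3 shows that new obstructions appear there, while Propositions 4.2 and 4.3 settle $L^1$, pinball and $L^2$. We do not know whether a multiple of the Huber loss on all of $\mathbb R$ is the profile of an admissible noise.

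## A Derivations

### A.1 Nearly Gaussian Noise

*Proof of Corollary 4.1.* Necessity follows from (F1) and (F2). For sufficiency, multiply $\ell$ by a constant so that $c_\ell>1/2$, and extend it by $+\infty$ outside $B$. The extension is feasible and satisfies Eq. (2) for every $m$. Both $\mathcal N(0,I)$ and $\mathcal N(0,(1-\delta)I)$ are short for small $\delta>0$, so Theorem 3.2(b) applies.

If noises with profile $\ell$ on $B$ converge to $\mathcal N(0,I)$, then $\ell(r)\ge|r|^2/2$ on $B$ by property (P2) below. Hence $1/2$ cannot be lowered. ∎

### A.2 Staircase Noise

*Proof of Proposition 4.2.* Normalize so that $\min(a,b)=1$, and put $\Lambda=\max(a,b)$. Then $\ell(r)\ge|r|$ and $\ell$ is $\Lambda$-Lipschitz. For $c>0$, define a map on the closed unit ball of $\ell^\infty(\mathbb Z)$ by

$$(\Gamma u)_k=-\sum_{j\ne0}e^{-c\ell(j)+u_0-u_j}\big[c\ell(k+j)-c\ell(k)+u_{k+j}\big],$$

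and set $\kappa=e^2\sum_{j\ne0}e^{-c|j|}(c\Lambda|j|+1)$. Then $\|\Gamma u\|_\infty\le\kappa$. The factor $e^{u_0-u_j}$ is $2e^2$-Lipschitz on the ball, so $\Gamma$ is $3\kappa$-Lipschitz. For large $c$ we have $3\kappa<1$, and $\Gamma$ has a fixed point $u$.

Let $\pi_j\propto e^{-c\ell(j)-u_j}$ be a probability vector on $\mathbb Z$. Multiplying the equation $u_k=(\Gamma u)_k$ by $\pi_0$ gives

$$\sum_j\pi_j\big[c\ell(k+j)+u_{k+j}\big]=c\ell(k),\qquad k\in\mathbb Z.$$

Subtracting the case $k=0$ yields $\sum_j\pi_j\log(\pi_j/\pi_{j+k})=c\ell(k)$.

Let $q=\pi_j$ on $[j-\frac12,j+\frac12)$. As for the piecewise constant densities of Alghamdi et al. (2022), the profile is determined by lattice shifts. Indeed, a shift by $k+s$, with $0\le s\le1$, moves a fraction $1-s$ of each cell forward by $k$ cells and the rest by $k+1$. Therefore

$$L_q(k+s)=(1-s)\,c\ell(k)+s\,c\ell(k+1)=c\ell(k+s).$$

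Since $\ell$ is positively homogeneous, standardizing $q$ only changes the constant $c$.

If $a=b$, then $c=6$ gives $\kappa<0.26$. Before standardization, the distance from $q$ to the uniform law on the central cell is

$$1-\pi_0\le\frac{2e^{0.52}e^{-6}}{1-e^{-6}}<0.01.\qquad∎$$

### A.3 Dithered Gaussian Noise

*Proof of Proposition 4.3.* Let $\gamma$ be the standard normal density. For $a>0$ put

$$\Theta_a(x)=a\sum_{j\in\mathbb Z}\gamma(x+ja),\qquad q_a=\gamma/\Theta_a.$$

The function $\Theta_a$ is positive, analytic and $a$-periodic, and $\sum_jq_a(x+ja)=1/a$. Thus $q_a$ is a noise, and $Z\sim q_a$ is uniform modulo $a$. It follows that $\mathbb E\log\Theta_a(Z+r)$ does not depend on $r$. Since $q_a$ is even,

$$L_{q_a}(r)=\tfrac12\,\mathbb E\big[(Z+r)^2-Z^2\big]=r^2/2.$$

After standardization the profile is $\mathrm{Var}(Z)\,r^2/2$. The variance is continuous in $a$. It tends to $1$ as $a\to0$, because $\Theta_a\to1$ uniformly. It is at least $a^2/12$, because $|Z|\ge\mathrm{dist}(Z,a\mathbb Z)$. It therefore takes every value $J>1$. The resulting noise is not normal, since the standard normal has $J=1$. ∎

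## B Proofs

We write $\tau_rf=f(\cdot+r)$. The closed ball with center $x$ and radius $R$ is $B(x,R)$, and $B_R=B(0,R)$.

### B.1 Simple Properties of Profiles

Let $\Phi(a,b)=a\log(a/b)-a+b$ on $[0,\infty)^2$, with the usual boundary values. It is nonnegative, jointly convex, lower semicontinuous and homogeneous of degree one. For any integrable $f\ge0$, put $L_f(r)=\int\Phi(f,\tau_rf)$. This agrees with Eq. (1) for noises.

**(P1)** By convexity and homogeneity, $L_{af}=aL_f$ for $a>0$, $L_{f+g}\le L_f+L_g$, and $L_{f*\nu}\le\nu(\mathbb R^d)L_f$ for every finite measure $\nu$.

**(P2)** The map $(f,r)\mapsto L_f(r)$ is lower semicontinuous on $L^1_+\times\mathbb R^d$. This follows from continuity of translation in $L^1$ and Fatou's lemma along almost everywhere convergent subsequences. Consequently $\{f:L_f\le L\}$ is closed. For compact $K$ and continuous $h$, the set $\{f:L_f>h\text{ on }K\}$ is open.

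### B.2 Regularity Conditions

Fix $m\ge0$. Let $\mathcal D_m$ be the set of smooth positive noises with finite $m$-th moment. We say that $q_i\to q$ in $\mathcal D_m$ if $\|q_i-q\|_{(m)}\to0$ and $\log q_i\to\log q$ locally uniformly with all derivatives. This space is completely metrizable, because $q\mapsto(q,\log q)$ identifies it with a closed subset of the product of a Banach space and a Fréchet space.

Call $q\in\mathcal D_m$ *regular* if $|\partial^\alpha q|\le C_\alpha q$ for every multi-index $\alpha$. Our basic examples are

$$\chi(x)\propto(1+|x|^2)^{-(d+m+1)/2},\qquad \chi_n(x)=n^d\chi(nx),$$

and the images of $\chi$ under invertible linear maps.

**(P3)** The bounds $|\partial^\alpha q|\le C_\alpha q$ survive convolution with any probability measure, with the same constants. If $q$ is regular, then $\log q$ has bounded derivatives of all positive orders, and $q(x)\le C\int_{B(x,1)}q$. Hence $q$ and its derivatives are bounded, and $|x|^mq(x)\to0$ at infinity. The profile $L_q$ is smooth with bounded gradient and Hessian, and it is minimal at $0$. Thus $L_q(r)\le C\min(|r|,|r|^2)$ and $|\nabla L_q(r)|\le C|r|$.

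**(P4)** Let $\xi_i\to0$ in probability, with $\mathbb E|\xi_i|^m\to0$ if $m>0$. If $\|f\|_{(m)}<\infty$, then $f*\mathrm{Law}(\xi_i)\to f$ in $\|\cdot\|_{(m)}$. Indeed, $\|\tau_uf-f\|_{(m)}$ tends to zero with $u$ and is $O(1+|u|^m)$.

For $f\in\mathcal D_m$, the convergence holds in $\mathcal D_m$ in two cases. The first is that $f$ is regular, since its derivatives are then bounded and uniformly continuous. The second is that $\xi_i=s_iA\xi$, with $\xi\sim\chi$, $A$ invertible and $s_i\downarrow0$. To see this on a compact set, split $f$ into a smooth compactly supported part and a part vanishing within distance one of the set. The second part is negligible because every derivative of the density of $\xi_i$ is $O(s_i^{m+1})$ outside $B_1$.

### B.3 Main Result

*Proof of Theorem 3.1.* Sufficiency is Theorem 3.2(a) with $m=0$. For necessity, let $L=L_q$. Then (F1) follows from (P2).

For (F2), we use $\Phi(a,b)\ge(\sqrt a-\sqrt b)^2$ and Plancherel's theorem:

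$$L_q(r)\ge2\int\big(1-\cos(r\cdot\xi)\big)\,p(\xi)\,d\xi,$$

where $p=|\widehat{\sqrt q}|^2$ is a probability density. The right side is continuous, positive for $r\ne0$, and tends to $2$ at infinity. Choose $R$ with $\int_{B_R}p>0$. For $|r|\le1/R$, the right side is at least the positive definite form $\frac12\int_{B_R}(r\cdot\xi)^2p(\xi)\,d\xi$. This gives (F2).

For (F3), take any $R$ with $a:=\int_{B_R}q>0$. Data processing for the event $B_R$ gives

$$L_q(r)\ge a\log\frac1{\int_{B(r,R)}q}-\log2.$$

So $B(r,R)$ has mass at least $e^{-(u+\log2)/a}$ whenever $L_q(r)\le u$. Choose one such $r$ in each cube counted by $N_L(u)$. No point lies in more than $C_R$ of the resulting balls, so $N_L(u)\le C_Re^{(u+\log2)/a}$. The limit superior in (F3) is thus at most $1/a$, and $a\to1$ as $R\to\infty$. ∎

For the rest of this subsection, $L$ and $m$ satisfy the hypotheses of Theorem 3.2. We pass from approximate to exact solutions by the Baire category method for differential inclusions (Dacorogna & Marcellini, 1997; De Lellis & Székelyhidi, 2009).

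*Proof of Theorem 3.2.* Call $q$ *strictly short* if $L_q+c\omega\le L$ for some $c>0$. We use two lemmas, proved below.

**Lemma B.1.** *The set $\mathcal S$ is nonempty. Every $q_0\in\mathcal S$ is a $\|\cdot\|_{(m)}$-limit of regular strictly short noises, and the convergence holds in $\mathcal D_m$ if $q_0\in\mathcal D_m$. Under the hypothesis of (b), $\mathcal S$ has standardized members, and their approximations can be taken standardized.*

**Lemma B.2.** *Let $q$ be regular, let $0\le\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, and suppose $L_q+\varphi+c\omega\le L$ for some $c>0$. For all $\varepsilon,R_0>0$, every open neighborhood $\mathcal V$ of $q$ in $\mathcal D_m$ contains a short noise $g$ with*

$$L_g\ge L_q+\varphi-\varepsilon\quad\text{on }B_{R_0}.$$

*If $m\ge2$ and $q$ is standardized, then $g$ can be taken standardized.*

Let $\mathcal X$ be the set of short noises in $\mathcal D_m$, restricted in case (b) to the standardized ones. It is nonempty by Lemma B.1 and closed by (P2), so it is a Baire space. By (F1), the finite continuous functions $h_j(r)=\inf_u\{L(u)+j|u-r|\}$ increase pointwise to $L$. Put $K_j=\{1/j\le|r|\le j\}$ and

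$$\mathcal O_j=\{q\in\mathcal X: L_q>h_j-1/j\text{ on }K_j\}.$$

Each $\mathcal O_j$ is open by (P2). To show that it is dense, Lemma B.1 lets us start from a regular strictly short $q\in\mathcal X$.

Let $e=h_j-L_q$, which is continuous. Multiply $(e-\frac1{2j})_+$ by a continuous cutoff with values in $[0,1]$ that equals one on $K_j$ and has compact support in $\mathbb R^d\setminus\{0\}$. A sufficiently fine mollification $\varphi$ differs from this product by at most $\frac1{8j}$ and is supported in $\{e>\frac3{8j}\}\setminus\{0\}$. Hence

$$L_q+\varphi\le h_j-\tfrac1{4j}\ \text{ where }\varphi>0,\qquad L_q+\varphi\ge h_j-\tfrac5{8j}\ \text{ on }K_j.$$

The first inequality and strict shortness give the hypothesis of Lemma B.2. Applying it with $\varepsilon=\frac1{4j}$ and $R_0=j$, and using the second inequality, we find members of $\mathcal O_j$ arbitrarily close to $q$.

By Baire's theorem, $\bigcap_j\mathcal O_j$ is dense in $\mathcal X$. Its members satisfy $L_q\le L$ everywhere and $L_q\ge L$ away from the origin, so $L_q=L$. By Lemma B.1, $\mathcal X$ is $\|\cdot\|_{(m)}$-dense in $\mathcal S$, or in its standardized part in case (b). Finally, $\mathcal S$ is closed by (P2). ∎

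Both lemmas rely on smoothing kernels that keep the profile below $L$ at large shifts, even after mass is removed from a ball. This is where (F3) is used.

**Lemma B.3.** *There are regular noises $k_n$, tending to a point mass at $0$ in the sense of (P4), and real-valued functions $U_n$ such that, for each $n$,*

$$\big(L(r)-U_n(r)\big)/|r|^m\to\infty\quad\text{as }|r|\to\infty,$$

*and the following holds. Let $f=\nu*k_n$ for a probability measure $\nu$, and let $\theta:\mathbb R^d\to[0,1]$ be measurable and equal to one outside some unit ball. Then*

$$\int\theta f\log\frac f{\tau_rf}\le U_n(r)\int\theta f\qquad\text{for all }r. \tag{3}$$

*In particular, $L_{k_n}\le U_n$.*

*Proof of Lemma B.3.* If $m>0$, take $k_n=\chi_n$ and $U_n(r)=\frac{d+m+1}2\log(2+2n^2|r|^2)$. The inequality $1+|x+r|^2\le2(1+|x|^2)(1+|r|^2)$ gives $k_n\le e^{U_n(r)}\tau_rk_n$ pointwise. The same bound then holds for $f$, and Eq. (3) follows.

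Now let $m=0$. Enumerate $\mathbb Z^d$ as $\zeta_1,\zeta_2,\dots$ so that

$$l_j:=\min\Big(|\zeta_j|,\ \inf_{\zeta_j+Q}L\Big)$$

is nondecreasing. This is possible because at most $N_L(u+1)+(2u+1)^d$ lattice points have value at most $u$. The same count and (F3) give $\log j\le(1+o(1))l_j$.

Put $H_j=\log j+2\log\log(j+2)$. These numbers are positive and increasing, and $\sum_je^{-H_j}<\infty$. Moreover,

$$E_j:=1+(H_j-l_j)_+=o(H_j),$$

so $\delta_j:=\sup_{i\ge j}E_i/H_i$ decreases to zero. Choose a finite random variable $S\ge0$ with $\mathbb P(S\ge H_j)=\min(1,\sqrt{\delta_j})$. For large $j$,

$$H_j\,\mathbb P(S\ge H_j)\ge E_j/\sqrt{\delta_j}. \tag{4}$$

Given $S$, let $G_1,G_2,\dots$ be independent geometric variables on $\{0,1,\dots\}$ with means $e^{S-H_j}/n$. The means are summable, so $Y_n=\sum_jG_j\zeta_j$ is almost surely a finite sum. Set $k_n=\mathrm{Law}(Y_n)*\chi_n$. This noise is regular. It tends to a point mass because

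$$\mathbb P(Y_n\ne0)\le\mathbb E\min\Big(1,\ n^{-1}e^S\sum_je^{-H_j}\Big)\to0.$$

Let $\pi_S$ be the conditional law of $Y_n$ given $S$. Since the geometric law is memoryless,

$$\pi_S(\zeta+\zeta_j)\ge\mathbb P(G_j\ge1\mid S)\,\pi_S(\zeta)=\frac{\pi_S(\zeta)}{1+ne^{H_j-S}},\qquad\zeta\in\mathbb Z^d.$$

The density $f_S=\nu*\pi_S*\chi_n$ satisfies the same inequality at every point of $\mathbb R^d$. Its logarithm is Lipschitz, with a constant that depends only on $n$ and $d$. Hence, for $r\in\zeta_j+Q$,

$$\log\frac{f_S}{\tau_rf_S}\le C_n+H_j-H_j\mathbf 1\{S\ge H_j\}.$$

We also have $\int\theta f_S\ge\kappa_n:=1-\sup_x\int_{B(x,1)}\chi_n>0$. Since $f=\mathbb Ef_S$, the log-sum inequality gives

$$\int\theta f\log\frac f{\tau_rf}\le\mathbb E\int\theta f_S\log\frac{f_S}{\tau_rf_S}\le(C_n+H_j)\int\theta f-\kappa_nH_j\,\mathbb P(S\ge H_j).$$

As $\int\theta f\le1$, Eq. (3) holds with $U_n=C_n+H_j-\kappa_nH_j\mathbb P(S\ge H_j)$ on $\zeta_j+Q$. On that cube, for large $j$, Eq. (4) gives

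$$L-U_n\ge E_j\big(\kappa_n/\sqrt{\delta_j}-1\big)-C_n,$$

which tends to infinity with $j$. ∎

*Proof of Lemma B.1.* Let $q_*=k_1*\mathcal N(0,\sigma^2I)$. By (P1), $L_{q_*}(r)\le\min(U_1(r),|r|^2/2\sigma^2)$. The first bound is at most $L-1$ outside a ball that does not depend on $\sigma$. Inside that ball, the second is at most $c\omega/2$ for large $\sigma$, where $c$ is the constant in (F2). So $q_*$ is regular and strictly short.

For $q_0\in\mathcal S$, $\xi\sim\chi$ and an invertible matrix $A$, set

$$q_\varepsilon=\big((1-\varepsilon)q_0+\varepsilon q_*\big)*\mathrm{Law}(\sqrt\varepsilon A\xi).$$

This noise is regular by (P3) and strictly short by (P1). By (P4), it converges to $q_0$ in the required senses as $\varepsilon\to0$.

In case (b), let $q_1\in\mathcal S$ have covariance $\prec I$. Translation does not change a profile, so we may center $q_1$ and $q_*$. Replace $q_*$ by $((1-s)q_1+sq_*)*\chi_n$, with $s$ small and $n$ large. The new $q_*$ is regular, strictly short and centered, with covariance $\Sigma\prec I$. Choose $A$ so that $A\xi$ has covariance $I-\Sigma$. Then $q_**\mathrm{Law}(A\xi)$ is a standardized member of $\mathcal S$, and $q_\varepsilon$ is standardized whenever $q_0$ is. ∎

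*Proof of Lemma B.2.* We first prove the statement without standardization.

**Parameters.** Let $\delta=\min(c,\varepsilon)/8$ and $\check\varphi(x)=\varphi(-x)$. Make the following choices in order.

1. Choose $\rho\in(0,1)$ with $\varphi=0$ on $B_{4\rho}$.
2. Choose a smooth $w\ge0$ supported in $B_\rho$, with $\int w=1$ and $\|\varphi*w-\varphi\|_\infty\le\delta\rho^2$. Put $C_w=\int\|\nabla^2w\|+2\int|\nabla w|$.
3. Choose $\eta>0$ with $C_w\eta\le\delta$ and $3\eta\le\delta\rho^2$.
4. Using (P2) and (P4), choose $n$ so that $\bar q=q*k_n$ lies in $\mathcal V$ and $L_{\bar q}>L_q-\delta$ on $B_{R_0}$. Require also that $\psi=\check\varphi*k_n$ satisfies $|\psi-\check\varphi|\le\eta$ and $|\nabla\psi-\nabla\check\varphi|\le\eta$ everywhere.
5. Put $D=L-U_n$, and choose $R\ge\max(R_0,1)$ with $D\ge4\|\varphi\|_\infty+4$ outside $B_R$.

Let $y\in\mathbb R^d$ and $s=|y|$. All limits below are as $s\to\infty$ with these choices fixed. By (P3) and Lemma B.3,

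$$\alpha:=s^m\sup_{|x|\ge s/3}\bar q(x)\to0,\qquad\beta:=s^{-m}\inf_{|r|\ge s/2}D(r)\to\infty.$$

Set $t=s^{-m}(\alpha+1/\beta)^{1/2}>0$. Then

$$t(1+s^m)\to0,\qquad t^{-1}\sup_{|x|\ge s/3}\bar q(x)\to0,\qquad t\inf_{|r|\ge s/2}D(r)\to\infty. \tag{5}$$

**The bump and the hole.** Define

$$f=(1-t\|\varphi\|_1)\,\bar q+t\,\psi(\cdot-y),\qquad W=t^{-1}w(\cdot-y),\qquad\theta=e^{-W},$$

and let $M=\int\theta f$ and $g=\theta f/M$. For large $s$, $f$ is the convolution of $k_n$ with a probability measure. By Eq. (5) and the regularity of $\bar q$, for large $s$,

$$f=t\psi(\cdot-y)+o(t)\ \text{ on }B(y,R+3),\qquad f,\ |\nabla f|\le2\eta t\ \text{ on }B(y,3\rho). \tag{6}$$

Thus $M=1-O(t)$. Both $f$ and $g$ converge to $\bar q$ in $\mathcal D_m$, since $t(1+s^m)\to0$ and the hole leaves every compact set. In particular, $g\in\mathcal V$ for large $s$.

Write $\tau=\tau_r$. The algebraic identity

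$$\Phi(a\theta,b\theta')=\theta\,\Phi(a,b)+a\,\Phi(\theta,\theta')+(a-b)(\theta-\theta')$$

gives $ML_g(r)=I_1+I_2+I_3$, where

$$I_1=\int\theta\,\Phi(f,\tau f),\qquad I_2=\int f\,\Phi(\theta,\tau\theta),\qquad I_3=\int(f-\tau f)(\theta-\tau\theta).$$

We treat three ranges of $r$. The estimates are uniform within each range.

**Case 1: $|r|\le\rho$.** The integrands of $I_2$ and $I_3$ vanish outside $B(y,2\rho)$. Since $1-\theta$ is smooth with compact support, $\int(\tau\theta-\theta)=0$ and $\int\theta\nabla W=0$. Taylor's formula then gives

$$\int\Phi(\theta,\tau\theta)=\int\theta\,(\tau W-W-r\cdot\nabla W)\le\frac{|r|^2}{2t}\int\|\nabla^2w\|.$$

Also $\int|\theta-\tau\theta|\le t^{-1}|r|\int|\nabla w|$. By Eq. (6), we have $f\le2\eta t$ and $|f-\tau f|\le2\eta t|r|$ on $B(y,2\rho)$. Therefore

$$|I_2+I_3|\le C_w\eta|r|^2\le\delta\omega(r).$$

In this range $\varphi(r)=0$.

**Case 2: $\rho\le|r|\le R$.** The integrands of $I_2$ and $I_3$ are supported on two balls of radius $\rho$, on which $f$ and $\tau f$ are $O(t)$. Since $0\le\theta W\le1$,

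$$I_2+I_3=\int f\,\tau W-\int f(1-\theta)\,\tau W+O(t).$$

By Eq. (6), the first integral equals $\int\psi(x)w(x+r)\,dx+o(1)$, which is within $\eta+o(1)$ of $(\varphi*w)(r)$. The second integral lies in $[0,2\eta]$, because $f\le2\eta t$ wherever $\theta\ne1$. Hence, for large $s$,

$$|I_2+I_3-\varphi(r)|\le\delta\rho^2+3\eta+o(1)\le3\delta\omega(r).$$

**Consequences on $B_R$.** In both cases $|I_2+I_3-\varphi|\le3\delta\omega$. By (P1),

$$I_1\le L_f\le L_q+t\|\varphi\|_1L_{k_n}.$$

The functions $L_q$, $L_{k_n}$ and $\varphi$ are all $O(\omega)$ on $B_R$. Dividing by $M=1-O(t)$, we obtain for large $s$

$$L_g\le L_q+\varphi+4\delta\omega\le L\quad\text{on }B_R.$$

For the lower bound, note that $\log f$ has a Lipschitz constant independent of $y$. Together with Eq. (6), this gives $L_f-I_1\le\int_{B(y,\rho)}\Phi(f,\tau f)=O(t)$ on $B_R$. By (P2), $L_f>L_q-\delta$ on $B_{R_0}$ for large $s$. Hence

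$$L_g\ge ML_g\ge L_q+\varphi-5\delta\ge L_q+\varphi-\varepsilon\quad\text{on }B_{R_0}.$$

**Case 3: $|r|>R$.** Here we expand the logarithm directly and apply Eq. (3):

$$ML_g(r)=\int\theta f\log\frac f{\tau f}+\int\theta f\,(\tau W-W)\le MU_n(r)+\int f\,\tau W.$$

Since $\psi\le\|\varphi\|_\infty$ and eventually $M\ge1/2$,

$$L_g(r)\le U_n(r)+2\|\varphi\|_\infty+2t^{-1}\sup_{B(y-r,1)}\bar q.$$

The middle term is at most $D(r)/2$. If $|r|\le s/2$, the ball $B(y-r,1)$ lies outside $B_{s/3}$ for large $s$, so Eq. (5) bounds the last term by $2\le D(r)/2$. If $|r|\ge s/2$, the last term is at most $2\|\bar q\|_\infty/t$, which is again at most $D(r)/2$ for large $s$ by Eq. (5). Thus $L_g\le U_n+D=L$ outside $B_R$, and $g$ is short.

**Standardization.** Suppose that $m\ge2$ and that $q$ is standardized. Put $F=L_q+\varphi$. By (P3), $F(r)=O(|r|)$ and $|\nabla F(r)|\le C|r|$. The hypothesis of the lemma and Eq. (2) therefore give $L(r)\ge F(r)+c'|r|^2$ everywhere, for some $c'>0$. Moreover,

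$$|F(Ar)-F(r)|\le C'\|A-I\|\,|r|^2\qquad\text{when }\|A-I\|\le\tfrac12.$$

It follows that, for small $\delta'>0$, the function

$$\tilde L(r)=\min_{\|A-I\|\le\delta'}L(A^{-1}r)$$

satisfies $\tilde L(r)\ge F(r)+c'|r|^2/8$. It is lower semicontinuous, vanishes at $0$ and satisfies Eq. (2), so it is feasible.

Apply the part already proved to $\tilde L$. It gives noises $g_i\to q$ in $\mathcal D_m$ with $L_{g_i}\le\tilde L$ everywhere and $L_{g_i}\ge F-1/i$ on $B_{2R_0}$. Their means $\mu_i$ tend to $0$, and the square roots $A_i$ of their covariances tend to $I$. The standardized noises $\det(A_i)\,g_i(\mu_i+A_i\,\cdot)$ therefore converge to $q$ in $\mathcal D_m$ as well. Their profiles are $r\mapsto L_{g_i}(A_ir)$. For large $i$, these are at most $\tilde L(A_ir)\le L(r)$ everywhere and at least $F(r)-\varepsilon$ on $B_{R_0}$. ∎

### B.4 Sharpness of the Growth Condition

*Proof of Theorem 3.3.* The loss is feasible, so the first claim follows from Theorem 3.2(a).

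For the second, suppose that $L_q=\lambda L$ with $\lambda>0$ and $\|q\|_{(m)}<\infty$, and let $Z\sim q$. The density $q$ is positive almost everywhere. Otherwise, by Fubini's theorem, some $Z+r$ would fall in $\{q=0\}$ with positive probability, and $L_q(r)$ would be infinite. Put $V=-\log q$, with positive and negative parts $V_\pm$. Since $V_-\le q$,

$$\int\mathbb E\,V_-(Z+r)\,dr\le1. \tag{7}$$

We first check that $V(Z)$ is integrable. Its positive part is integrable because $qV_+\le q|x|^m+e^{-|x|^m}$, which follows from $\Phi(q,e^{-|x|^m})\ge0$. For its negative part, use Eq. (7) to choose $r$ with $\mathbb EV_-(Z+r)<\infty$. The variable $V(Z+r)-V(Z)$ is integrable because $L_q(r)<\infty$, so $\mathbb EV_-(Z)<\infty$. Thus $h=\mathbb EV(Z)$ is finite, and

$$\mathbb E\,V(Z+r)=L_q(r)+h\qquad\text{for all }r. \tag{8}$$

Choose $R$ with $\mathbb P(|Z|\le R)\ge1/2$. By Eqs. (7) and (8), for every $x$,

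$$\frac12\int_{B(x,1)}V_+\le\int_{B(x,R+1)}\mathbb E\,V_+(Z+r)\,dr\le1+\int_{B(x,R+1)}(L_q+h).$$

Hence $\int_{B(x,1)}|V|\le C(1+|x|^m)$. Eq. (8) also gives

$$L_q(r+u)-L_q(r)=\int\big(q(x-u)-q(x)\big)V(x+r)\,dx.$$

Integrating over $r\in B(y,1)$, we obtain

$$\int_{B(y,1)}|L_q(r+u)-L_q(r)|\,dr\le C'(1+|y|^m)\,\|\tau_{-u}q-q\|_{(m)}. \tag{9}$$

Take $y=se_1$ and $u=\frac\pi{2s}e_1$, and let $s\to\infty$. The right side of Eq. (9) is $o(s^m)$, by continuity of translation. On $B(y,1)$ we have $(r_1+u_1)^2=r_1^2+\pi+O(1/s)$, so

$$L(r+u)-L(r)=-2s^m\big(\sin(r_1^2)+o(1)\big)$$

uniformly. Moreover, $\int_{B(y,1)}|\sin(r_1^2)|\,dr\ge\int_{B(y,1)}\sin^2(r_1^2)\,dr$, and the latter tends to half the volume of $B_1$. The left side of Eq. (9) is therefore at least a positive multiple of $s^m$ for large $s$, a contradiction. ∎
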